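# The Price of Linear Convergence in Over-Parameterized Matrix Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

Xiong, Ding and Du showed that gradient descent (GD) on an over-parameterized factorization $XX^\top$ has squared error $\Omega(1/T^2)$ after $T$ iterations, while GD on $FG^\top$ converges linearly to the same positive semi-definite target. We ask whether this speed-up is free, and show that it is paid for at nearby targets.

First, in fixed dimension and under a restricted isometry constant of $1/10$, randomly initialized GD on $XX^\top$ has squared error $O(\log^2T/T^2)$ *uniformly* over all bounded targets that the model can represent. The bound involves no condition number and no eigengap. Second, in the regime where $FG^\top$ converges linearly, its worst-case squared error is $\Omega(\alpha^2/T)$, where $\alpha$ is the initialization scale. The worst-case ranking of the two methods is therefore reversed.

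Third, no other parameterization avoids the trade-off. For any analytic parameterization by matrices of rank at most $k<n$, stable convergence faster than $1/T^2$ at a single target of rank below $k$ forces a worst-case squared error $\Omega(1/T)$. The constant in this bound is proportional to the linear rate that was gained. Thus $XX^\top$ is minimax optimal up to logarithms, and its exponential acceleration is an optimization analogue of Hodges' superefficient estimator.

## 1 Introduction

In matrix sensing, one observes linear measurements $\mathcal A(M)\in\mathbb R^m$ of a low-rank matrix $M\in\mathbb R^{n\times n}$. We take $M$ positive semi-definite (PSD). A common way to recover $M$ is to choose a model $\phi(\theta)$ of rank at most $k<n$ and run GD:

$$
L_M(\theta)=\tfrac12|\mathcal A(\phi(\theta)-M)|^2,\qquad \theta_{t+1}=\theta_t-\eta\nabla L_M(\theta_t). \tag{1}
$$

We write $\mathrm{err}_t(M)=\|\phi(\theta_t)-M\|_F$ for the error of the run on target $M$.

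Xiong, Ding and Du (2023) found that the choice of $\phi$ matters greatly when $k>\operatorname{rank}M$. With $\phi(X)=XX^\top$, the squared error decays like $1/T^2$, which they call the curse of symmetry. With $\phi(F,G)=FG^\top$ and an imbalanced initialization of scale $\alpha$, it decays like $\exp(-\Omega(\alpha^2T))$.

This comparison fixes the target and lets $T$ grow. However, one over-parameterizes because one does not know whether the next eigenvalue of $M$ is zero or only small, and the same method must serve in both cases. This suggests a question.

> *Can a change of parameterization remove the curse of symmetry without slowing GD down on other targets?*

To answer it, we fix the parameterization, the step size and the law of $\theta_0$, and study the worst-case risk

$$
\mathcal R_T=\sup_{M\in\mathcal M_k}\mathbb E\,\mathrm{err}_T(M)^2,\qquad \mathcal M_k=\{M\succeq0:\operatorname{rank}M\le k,\ \|M\|_F\le1\}.
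$$

The expectation is over the initialization, so the target cannot be chosen after seeing it. All measurements are noiseless.

### 1.1 Setting 1: Symmetric Parameterization

The known $O(1/T^2)$ bounds for $XX^\top$ do not control $\mathcal R_T$, because their assumptions and constants degenerate as the smallest positive eigenvalue of $M$ tends to zero.

**Contribution 1: A Global Rate That Is Uniform over Targets.** We remove this dependence.

**Theorem 1 (Informal).** *If $\mathcal A$ has restricted isometry constant at most $1/10$, then randomly initialized GD on $XX^\top$ with a constant step size satisfies $\mathcal R_T=O(\log^2T/T^2)$.*

The initialization need not be small, and no noise is injected. The informal statements hide the dependence on the dimensions and the step size.

**Technical Insight.** Each eigenvalue of $M$ can create saddle points at its own scale. We show that only a bounded number of them can delay a trajectory. We also show that enough of the initial randomness survives to escape each one in its natural time, up to a logarithm.

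### 1.2 Setting 2: Asymmetric and General Parameterizations

**Contribution 2: The Asymmetric Parameterization Is Quadratically Slower in the Worst Case.**

**Theorem 2 (Informal).** *Suppose GD on $FG^\top$ converges to a target $M$ of rank below $k$ at the rate $\exp(-\Omega(\alpha^2T))$ of Xiong et al. (2023). Change one suitable zero eigenvalue of $M$ to a small $\epsilon>0$. Then the same method needs $\Omega(\alpha^2/\epsilon^2)$ iterations to reach error below $\epsilon/4$. Hence $\mathcal R_T=\Omega(\alpha^2/T)$.*

On the same target, $XX^\top$ needs only $O(\epsilon^{-1}\log(1/\epsilon))$ iterations.

**Contribution 3: Every Parameterization Pays This Price.** One might hope for a better model, such as $FSF^\top$, a difference of two Gram matrices, or a deep product. Our main result covers all of these.

**Theorem 3 (Informal).** *Let $\phi$ be any analytic map with values of rank at most $k<n$. Suppose that, with positive probability, GD converges stably to one target $M$ of rank below $k$ with $\mathrm{err}_T(M)^2=o(1/T^2)$. Then $\mathcal R_T=\Omega(1/T)$.*

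Theorems 1 and 3 together show that the best possible worst-case rate is $1/T^2$ up to logarithms, and that $XX^\top$ attains it.

**Technical Insight.** Any rate better than $1/T^2$ must be linear. Almost surely, a linearly convergent run ends at a point near which the model can move only within a thin cone around one linear space. The rank constraint forces this space to miss some rank-one directions. To learn an eigenvalue $\epsilon$ in such a direction, the parameters must travel a distance independent of $\epsilon$. With a loss of order $\epsilon^2$, this takes order $1/\epsilon^2$ iterations.

## 2 Related Work

Table 1 compares our results with the closest earlier ones.

| Work | Model | Initialization | Target | Squared error |
|---|---|---|---|---|
| Stöger and Soltanolkotabi (2021) with Zhuo et al. (2021) | $XX^\top$ | Small random | Fixed | $O(1/T^2)$ |
| Xiong et al. (2023) | $XX^\top$ | Small random | Fixed | $\Omega(1/T^2)$ |
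| Xiong et al. (2023) | $FG^\top$ | Small, imbalanced | Fixed | $\exp(-\Omega(\alpha^2T))$ |
| Josz and Ouyang (2026) | Both | Local | Fixed | $O(1/T^2)$; linear near almost every asymmetric minimizer |
| Theorem 6 | $XX^\top$ | Bounded density | Worst case | $O(\log^2T/T^2)$ |
| Corollary 9 | $FG^\top$ | Small, imbalanced | Worst case | $\Omega(\alpha^2/T)$ |
| Corollary 10 | Any that beats $1/T^2$ | Any density | Worst case | $\Omega(1/T)$ |

*Table 1: Rates of over-parameterized GD. For a fixed target, the assumptions and constants may depend on its spectrum.*

**Over-Parameterized Matrix Sensing.** Josz and Ouyang (2026) compute the Kurdyka–Łojasiewicz exponents at rank-deficient targets. The exponent is $3/4$ for $XX^\top$, and $1/2$ at almost every minimizer for $FG^\top$. Chen et al. (2026) obtain local sublinear rates for $FG^\top$ with a balancing regularizer. Preconditioning (Zhang et al., 2021) and adaptive step sizes (Davis et al., 2024) restore linear or nearly linear convergence. These two methods change the algorithm, so our lower bound does not apply to them.

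**The Role of Imbalance.** Imbalance is known to yield linear rates in several settings (Tarmoun et al., 2021; Ward and Kolda, 2023; Zhang and Peyré, 2026). It is also known to have costs. Kunin et al. (2024) solve a one-neuron model in which imbalance can delay feature learning. Castin et al. (2026) show that balanced minimizers of a factorization loss have the best-conditioned Hessians. These are the closest precedents for Theorem 2. They concern specific models, whereas Theorem 3 derives a cost from the speed-up itself.

**Geometry and Saddle Points.** Levin et al. (2025) study how parameterizations that fail to be open maps distort a landscape. Rebjock and Boumal (2023) relate the Polyak–Łojasiewicz inequality to smoothness of the set of minimizers. Both ideas inform our lower bound. Random initialization avoids strict saddles almost surely (Lee et al., 2016), but in general the escape can take time exponential in the dimension (Du et al., 2017).

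Our upper bound uses four existing ideas:
- the landscape calculation of Ge et al. (2017);
- the length bound of D'Acunto and Kurdyka (2006), with a discrete counterpart in Josz (2023);
- logarithmic convexity (Agmon and Nirenberg, 1967);
- the thin-slab argument of Jin et al. (2017). They apply it to noise injected at the saddle, while we carry the slab back to time zero.

**Superefficiency.** Hodges' estimator beats the usual statistical rate at one parameter and loses at nearby ones (Le Cam, 1953). Brown and Low (1996) quantify such trade-offs, and Leeb and Pötscher (2008) show that sparse estimators share the defect. We borrow this viewpoint, with iterations in the role of samples.

## 3 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm of a vector or a parameter, so it is the Frobenius norm of a factor matrix. We write $\|\cdot\|$ for the operator norm and $A^+$ for the pseudoinverse. For a projector $P$, we put $P^\perp=I-P$. Throughout, $1\le k<n$.

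**Measurements.** We assume the following restricted isometry property (RIP) everywhere. It holds for matrix factorization, where $\mathcal A$ is the identity, and under the assumptions of Xiong et al. (2023).

**Assumption 4 (RIP).** For every matrix $N$ of rank at most $2k+1$,
$$0.9\|N\|_F^2\le|\mathcal A(N)|^2\le1.1\|N\|_F^2 .$$

**Definition 5.** A *parameterization of width $k$* is a nonconstant real analytic map $\phi:\mathbb R^d\to\mathbb R^{n\times n}$ whose values have rank at most $k$.

The number $d$ of parameters is arbitrary. Some rank restriction is necessary, since the identity parameterization converges linearly and uniformly when $\mathcal A$ is the identity.

## 4 Uniform Convergence of Symmetric Matrix Sensing

**Theorem 6.** *There is a constant $C=C(n,k)$ with the following property. Let $\phi(X)=XX^\top$ with $X\in\mathbb R^{n\times k}$, and let $0<\eta\le1/200$. Let $X_0$ have a density that is supported in $\{|X|\le1\}$ and bounded by $B\ge1$. Then for every $M\in\mathcal M_k$, $T\ge2$ and $\zeta\in(0,1)$, with probability at least $1-\zeta$,*

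$$
\|X_TX_T^\top-M\|_F\le\frac{C}{\eta T}\log\frac{BT}{\eta\zeta}. \tag{2}
$$

*Moreover, $\mathcal R_T\le C\log^2(BT/\eta)/(\eta T)^2$.*

The constant does not depend on $\mathcal A$ or $M$. For a Gaussian initialization of scale $\alpha\le1/2$, conditioned to lie in the unit ball, $\log B=O_{n,k}(\log(1/\alpha))$. Our proof gives no useful bound on the growth of $C$ with the dimensions.

### 4.1 Proof Sketch of Theorem 6

Rescale so that $\eta=1$, and let $e_t$ be the norm of the residual. Since $e_t$ decreases, it suffices to bound $S_t=\log(BT/\zeta)+\sum_{s<t}e_s$ by $CS_0$.

We divide the run into dyadic levels of $e_t$. A level that is far from every eigenvalue of $M$ has a large gradient and adds $O(1)$ to $S_t$. There are only $O(k\log(2k))$ other levels. Each splits into boundedly many *stalls*, during which the iterate barely moves.

The main step shows that a stall starting at time $a$ is unlikely to last more than $O(S_a/e_a)$ iterations. We transport a direction of negative curvature back to time zero. Although GD can contract some directions by $\exp(-\Omega(a))$, this one loses only a factor $\exp(-O(S_a))$. It follows that the initial points of long stalls lie in thin slabs. Each stall then multiplies $S_t$ by at most a constant. Appendix A gives the proof.

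## 5 Lower Bound for Parameterizations That Converge Faster

### 5.1 A Toy Example

Consider gradient flow with $k=1$, $\mathcal A$ the identity, and $M=\epsilon vv^\top$ for a unit vector $v$. A subscript $\perp$ denotes the component orthogonal to $v$.

For $xx^\top$, the flow is $\dot x=2(M-|x|^2I)x$. The alignment $\langle x,v\rangle/|x_\perp|$ therefore grows exactly like $\exp(2\epsilon t)$.

For $fg^\top$, the flow is $\dot f=Mg-|g|^2f$ and $\dot g=Mf-|f|^2g$. It conserves $\Delta=|f|^2-|g|^2$, which we take positive. The quantities $a=\langle f,v\rangle/|f_\perp|$ and $b=\langle g,v\rangle/|f_\perp|$ satisfy

$$
\dot a=\epsilon b,\qquad \dot b=\epsilon a-\Delta b .
$$

The eigenvalues of this system are $-\Delta/2\pm\sqrt{\Delta^2/4+\epsilon^2}$.

**Technical Insight.** The product of the two eigenvalues is $-\epsilon^2$, whatever the imbalance. For $\epsilon\ll\Delta$, the negative one is about $-\Delta$, which gives the linear convergence at $\epsilon=0$. The positive one, which drives learning when $\epsilon>0$, is then only about $\epsilon^2/\Delta$.

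### 5.2 Theoretical Results for General Parameterizations

**Definition 7.** An initial point is *stable* for $M$ if (1) converges to a point $\theta_\infty$ with $\eta\|\nabla^2L_M(\theta_\infty)\|<1$. It is *fast* for $M$ if, in addition, $\mathrm{err}_t(M)^2=o(1/t^2)$.

Fix $M\succeq0$ of rank $r<k$ and an orthonormal basis $v_1,\dots,v_{n-r}$ of its kernel. For a fast initial point, define:

- $\mu$, the smallest positive eigenvalue of $\nabla^2L_M(\theta_\infty)$;
- $\beta>0$, any number such that $D\phi$ is $\beta$-Lipschitz on the ball of radius $\sqrt\mu/\beta$ around $\theta_\infty$, with matrices measured in Frobenius norm;
- $\tau_i\in[0,1]$, the Frobenius distance from $v_iv_i^\top$ to the range of $D\phi(\theta_\infty)$.

Every sufficiently large $\beta$ qualifies. For $FG^\top$, one can take $\beta=1$.

**Theorem 8.** *Let $\phi$ be any parameterization of width $k$. For Lebesgue almost every initial point that is fast for $M$, the number $\mu$ exists and the following hold.*

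*(a) The convergence is linear:* $\limsup_t\mathrm{err}_t(M)^{1/t}=1-\eta\mu$.

*(b) Some directions are missed:* $\sum_i\tau_i^2\ge n-k$.

*(c) If $\tau_i>0$, then for all sufficiently small $\epsilon>0$, the run from the same initial point on the target $M+\epsilon v_iv_i^\top$ satisfies*

$$
\mathrm{err}_t(M+\epsilon v_iv_i^\top)\ge\frac{\tau_i\epsilon}{2}\qquad\text{for all }\ t\le10^{-7}\,\frac{\tau_i^2\mu}{\beta^2\eta\epsilon^2}. \tag{3}
$$

The same number $\mu$ measures the gain in (a) and the loss in (c). The order $\mu/\epsilon^2$ matches the toy example. Appendix B gives the proof.

**The Asymmetric Parameterization.** Xiong et al. (2023) use independent Gaussian entries, of variance $\alpha^2/n$ in $F_0$ and $\alpha^2/(9n)$ in $G_0$. Let $\mathcal E$ be the event that the run on $M$ satisfies

$$
\mathrm{err}_t(M)^2=O\big((1-\eta\alpha^2/8)^{t/4}\big),\qquad \sup_t\big(\|F_t\|^2+\|G_t\|^2\big)\le\frac1{2\eta}.
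$$

They show that $\mathcal E$ has high probability when $1\le r<k<n/8$ and $\alpha$, $\eta$ and the RIP constant lie below explicit thresholds. The rate is in their Section 5.2, and the bound on the factors follows from their Appendix D. The next statement uses only the definition of $\mathcal E$.

**Corollary 9.** *Let $\phi(F,G)=FG^\top$ with this initialization and $\eta\alpha^2<8$. Put $\epsilon_T=10^{-5}\alpha/\sqrt{\eta T}$. There is a deterministic index $i$ such that*

$$
\liminf_{T\to\infty}\ \mathbb P\Big(\mathrm{err}_T(M+\epsilon_Tv_iv_i^\top)\ge\frac{\epsilon_T}4\Big)\ge\Big(1-\frac{4k}{3n}\Big)\mathbb P(\mathcal E).
$$

This is consistent with their theorem, whose threshold for $\alpha$ tends to zero with the smallest positive eigenvalue of the target. Meeting that threshold requires advance knowledge of a lower bound on this eigenvalue.

**Minimax Optimality.**

**Corollary 10.** *Let $\phi$ have width $k$, let $\theta_0$ have a density, and let $M\succeq0$ satisfy $\operatorname{rank}M<k$ and $\|M\|_F<1$.*

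*(a) If $\theta_0$ is fast for $M$ with positive probability, then $\liminf_T T\,\mathcal R_T>0$.*

*(b) If $\theta_0$ is stable for $M$ with positive probability, then $\limsup_T(T\log T)^2\,\mathcal R_T=\infty$.*

By (b), no such method improves on Theorem 6 by more than logarithmic factors in $T$. By (a), any method with $\mathcal R_T=o(1/T)$ must suffer the slowdown of $XX^\top$ at every such target. Appendix C proves both corollaries.

## 6 Conclusion

The $1/T^2$ rate of the symmetric parameterization is the best worst-case rate that a low-rank analytic parameterization can give GD, up to logarithms. Beating it at one rank-deficient target degrades the worst case to at least order $1/T$.

Several questions remain. Our results hold in fixed dimension, and the size of $C(n,k)$ is open. We have not proved a matching $O(1/T)$ upper bound for $FG^\top$. Finally, the lower bound concerns a fixed initial law and a constant step size, so it does not cover methods tuned to the horizon.

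---

# Appendix

## A Proof of Theorem 6

### A.1 Preliminaries

In this appendix, $C$ denotes constants that depend only on $n$ and $k$, and $d=nk$.

Replacing $X$ by $\sqrt\eta X$ and $M$ by $\eta M$ turns the step size into $1$. With $\eta_0=1/200$, we may thus assume

$$
\|M\|_F\le\eta_0,\qquad X_0\in\mathcal X_0:=\{|X|^2\le\eta_0\},\qquad X_{t+1}=\Psi(X_t):=X_t-\nabla L(X_t).
$$

Define

$$
h(X)=\mathcal A(XX^\top-M),\qquad J_XD=\mathcal A(XD^\top+DX^\top),\qquad Q_zD=J_D^\top z .
$$

The operator $Q_z$ is symmetric, and the RIP gives $\|J_X\|\le2.1\|X\|$ and $\|Q_z\|\le2.1|z|$. Also

$$
\nabla L(X)=J_X^\top h(X),\qquad \nabla^2L(X)=J_X^\top J_X+Q_{h(X)} .
$$

Along a run, write

$$
h_t=h(X_t),\qquad e_t=|h_t|,\qquad g_t=|X_{t+1}-X_t|,\qquad z_t=|h_{t+1}-h_t| .
$$

**Descent.** The set $\mathcal K=\{\|XX^\top\|_F\le9\eta_0\}$ is the Schatten-4 ball of radius $3\sqrt{\eta_0}$, so it is convex. On $\mathcal K$, both $\|J_X\|^2$ and $\|Q_{h(X)}\|$ are at most $1/4$, and the Hessian is $C$-Lipschitz.

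We have $e_0\le2.1\eta_0$. If $e_t\le2.1\eta_0$, then $\|X_tX_t^\top\|_F\le4\eta_0$ and $g_t\le\sqrt{\eta_0}$, so $X_{t+1}\in\mathcal K$. By induction and the descent lemma, the run stays in $\mathcal K$ and

$$
e_{t+1}^2\le e_t^2-g_t^2 . \tag{4}
$$

**Two Points.** For $X,X'\in\mathcal K$, put $D=X'-X$, $\bar X=(X+X')/2$ and $\bar h=(h(X)+h(X'))/2$. Since $h$ is quadratic,

$$
h(X')-h(X)=J_{\bar X}D,\qquad \Psi(X')-\Psi(X)=\big(I-J_{\bar X}^\top J_{\bar X}-Q_{\bar h}\big)D. \tag{5}
$$

Using $|(I-J_{\bar X}^\top J_{\bar X})D|^2\le|D|^2-|J_{\bar X}D|^2$, we obtain

$$
|\Psi(X')-\Psi(X)|^2+|h(X')-h(X)|^2\le(1+3|\bar h|)^2|D|^2 . \tag{6}
$$

### A.2 The Landscape and the Trajectory

Parts (a) and (b) of the next lemma follow Ge et al. (2017).

**Lemma 11.** *Let $c_1=1/(50\sqrt k)$ and $e=|h(X)|>0$.*

*(a) Some $X_*$ with $X_*X_*^\top=M$ satisfies $|X-X_*|^2\le2\sqrt k\,e$.*

*(b) If $|\nabla L(X)|\le c_1e^{3/2}$, then $\lambda_{\min}(\nabla^2L(X))\le-c_1e$.*

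*(c) If $M$ has no eigenvalue in $(c_1e,e/c_1)$, then $|\nabla L(X)|\ge c_1e^{3/2}$.*

*Proof.* Let $N=XX^\top-M$.

(a) Rotate a factor $X_*$ of $M$ so that $X^\top X_*$ is symmetric and PSD. Put $D=X-X_*$ and $Y=X+X_*$. Then $N=\frac12(YD^\top+DY^\top)$, the matrix $Y^\top D$ is symmetric, and $Y^\top Y\succeq D^\top D$. Hence

$$
2\|N\|_F^2=\operatorname{tr}(Y^\top YD^\top D)+\operatorname{tr}((Y^\top D)^2)\ge\|DD^\top\|_F^2 .
$$

Now use $|D|^2\le\sqrt k\|DD^\top\|_F$ and the RIP.

(b) Put $q=\mathcal A(DD^\top)$. Then $|q|^2\le2.5e^2$ and $J_XD=h(X)+q$. Therefore

$$
\langle D,\nabla^2L\,D\rangle=|q|^2-3e^2+4\langle\nabla L,D\rangle\le-e^2/4 .
$$

Divide by $|D|^2$ and use (a).

(c) Let $P$ project onto the eigenvectors of $XX^\top$ with eigenvalue greater than $e$. This time, take

$$
D=(I-\tfrac12P)NP(XX^\top)^+X+\tfrac12P^\perp X .
$$

Since $\|N\|_F\le2e$, we have $|D|\le3\sqrt{ke}$. Direct expansion gives $XD^\top+DX^\top=N+P^\perp MP^\perp$.

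A unit vector $u$ in the range of $P^\perp$ satisfies $|Mu|\le3e$. By hypothesis, each eigenvalue $\lambda$ of $M$ satisfies $\lambda\le c_1e+c_1\lambda^2/e$. Hence $u^\top Mu\le10c_1e$, and $\|P^\perp MP^\perp\|_F\le10c_1\sqrt k\,e$. It follows that $\langle\nabla L,D\rangle\ge e^2/2$, which proves (c). ∎

**Lemma 12.** *For every $t$, we have $\sum_{s\ge t}g_s\le C\sqrt{e_t}$.*

*Proof.* We use the method of D'Acunto and Kurdyka (2006). Let $f$ be a polynomial of degree at most four on a closed ball $U\subset\mathbb R^d$ of radius $R$. For $y\in f(U)$, put $\psi(y)=\min\{|\nabla f(x)|:x\in U,\ f(x)=y\}$. We claim that

$$
\int_{f(U)}\frac{dy}{\psi(y)}\le CR. \tag{7}
$$

By scaling, take $U$ to be the unit ball. We use two standard facts about semialgebraic families (van den Dries, 1998). By definable choice, a minimizer $x_f(y)$ can be chosen semialgebraically in $y$ and the coefficients of $f$. By the monotonicity theorem and uniform finiteness, removing at most $C$ points splits $f(U)$ into intervals on which every coordinate of $x_f$ is $C^1$ and monotone. This bound does not depend on $f$.

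Thus $\int|x_f'|\le C$. Differentiating $f(x_f(y))=y$ gives $1\le\psi(y)|x_f'(y)|$, which proves (7).

Apply (7) to $f=L$ on the ball of radius $(2\sqrt k\,e_t)^{1/2}$ around a fixed factor of $M$. By Lemma 11(a), every $X$ with $|h(X)|\le e_t$ has a rotation $XO$ in this ball. Rotation preserves both $L$ and $|\nabla L|$.

For $s\ge t$, the segment from $X_s$ to $X_{s+1}$ meets every level $y\in[L(X_{s+1}),L(X_s)]$, and $|\nabla L|\le2g_s$ along it. Hence $\psi\le2g_s$ on this interval. By (4), the interval has length at least $g_s^2/2$, so it contributes at least $g_s/4$ to (7). Sum over $s$. ∎

**Lemma 13.** *Let $\ell\ge1$ be an integer with $\ell e_t\le1$. Let $t+\ell\le b\le\infty$ and $\Gamma=\sum_{s=t}^bg_s$. Then*

$$
\sup_{t+\ell\le s\le b}g_s\le\frac{C\Gamma}{\ell},\qquad \sum_{s=t+\ell}^bz_s\le\frac{C\Gamma}{\sqrt\ell}. \tag{8}
$$

*Consequently, for every $t\ge0$,*

$$
\sum_{s\ge t}z_s\le C\Big(e_{\lfloor t/2\rfloor}+\frac1{t+1}\Big). \tag{9}
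$$

*Proof.* Applying (6) to consecutive iterates gives $g_{s+1}^2+z_s^2\le(1+3/\ell)^2g_s^2$ for $s\ge t$. So $g_s$ grows by at most a constant factor over $\ell$ steps. For $s\ge t+\ell$, it follows that

$$
g_s\le\frac C\ell\sum_{u=s-\ell}^{s-1}g_u,\qquad \sum_{u=s}^{s+\ell-1}z_u^2\le g_s^2+\frac{15}{\ell}\sum_{u=s}^{s+\ell-1}g_u^2\le Cg_s^2 .
$$

The first inequality gives the first part of (8). By Cauchy–Schwarz, the two together give

$$
\sum_{u=s}^{s+\ell-1}z_u\le \frac{C}{\sqrt\ell}\sum_{u=s-\ell}^{s-1}g_u .
$$

Sum over $s=t+\ell,t+2\ell,\dots$ up to $b$ to get the second part.

For (9), let $t\ge2$ and $t'=\lfloor t/2\rfloor$, and assume $e_{t'}>0$, since otherwise the run is stationary. Apply (8) from time $t'$ with $\ell=\min\{t',\lfloor1/e_{t'}\rfloor\}$. By Lemma 12, the sum is at most $C\sqrt{e_{t'}/\ell}\le C(e_{t'}+1/t')$. For $t\le1$, use $z_s\le g_s$ and Lemma 12. ∎

### A.3 Growth Rates of Linear Recursions

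For a fixed positive definite matrix, the growth factor of power iteration never decreases. The next lemma allows the matrix to vary.

**Lemma 14.** *Let $H_s=J_s^\top J_s+Q_s$, where $Q_s$ is symmetric, $\|Q_s\|\le q$ and $\|H_s\|\le1/2$. Let $u_{s+1}=(I-H_s)u_s\ne0$ and $\lambda_s=1-|u_{s+1}|/|u_s|$. If $i\le j$ and $\lambda_i\le0$, then*

$$
\lambda_j\le\lambda_i+V+2\Gamma\sqrt{q+V}+\Gamma^2,
$$

*where $\Gamma=\sum_{s=i}^{j-1}\|J_{s+1}-J_s\|$ and $V=\sum_{s=i}^{j-1}\|Q_{s+1}-Q_s\|$.*

*Proof.* Put $\hat u=u_{s+1}/|u_{s+1}|$ and $m_p=\langle u_s,(I-H_s)^pu_s\rangle$. Since $I-H_s\succ0$, Jensen's inequality gives $\sqrt{m_2/m_0}\le m_3/m_2$. This says that $\langle\hat u,H_s\hat u\rangle\le\lambda_s$. In particular, $|J_s\hat u|^2\le\lambda_s+q$.

By Cauchy–Schwarz, $\lambda_{s+1}\le\langle\hat u,H_{s+1}\hat u\rangle$. Hence

$$
\lambda_{s+1}+q\le\big(\sqrt{\lambda_s+q}+\|J_{s+1}-J_s\|\big)^2+\|Q_{s+1}-Q_s\| .
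$$

Induction gives $\lambda_j+q\le(\sqrt{\lambda_i+q+V}+\Gamma)^2$. Expand the square and use $\lambda_i\le0$. ∎

### A.4 Long Stalls Are Unlikely

For a constant $\gamma\in(0,1)$ chosen below, call an integer interval $[a,b]$ with $a<b$ a *stall* if

$$
e_b\ge e_a/2>0\qquad\text{and}\qquad\sum_{s=a}^bg_s\le\gamma\sqrt{e_a}.
$$

**Lemma 15.** *There are constants $\gamma,c_2>0$ and $K_0\ge2$, depending only on $n$ and $k$, such that the following holds for all $K\ge K_0$. Let $0\le a<b$ and $\epsilon\in(0,1]$, and suppose $N:=(b-a)\epsilon\ge K\log(b+2)$. Let $\mathcal B(a,b,\epsilon)$ be the set of $X_0\in\mathcal X_0$ for which*

$$
[a,b]\text{ is a stall},\qquad \epsilon/2<e_a\le\epsilon,\qquad \sum_{s<a}e_s\le N/K .
$$

*Then $\mathcal B(a,b,\epsilon)$ has Lebesgue measure at most $\exp(-c_2N)$.*

*Proof.* The constants $C$ below do not depend on $\gamma$ or $K$. Write $\mathcal B=\mathcal B(a,b,\epsilon)$, and put $S=N/K\ge\log(b+2)\ge1$ and $a'=a+\lfloor1/\epsilon\rfloor$. Then $(b-a')\epsilon\ge N/2$.

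Every run from $\mathcal B$ satisfies $\sum_{s<a'}e_s\le2S$. By Lemma 13, on $[a',b]$ it also satisfies

$$
\epsilon/4\le e_s\le\epsilon,\qquad g_s\le C\gamma\epsilon^{3/2},\qquad \sum g_s\le\gamma\sqrt\epsilon,\qquad \sum z_s\le C\gamma\epsilon .
$$

On this interval we will apply Lemma 14 to two sequences of operators: the Hessians along one run, in reverse order, and the operators in (5) along two runs. In both cases we can take $q=3\epsilon$, $\Gamma\le3\gamma\sqrt\epsilon$ and $V\le C\gamma\epsilon$.

Put $\xi=c_1/32$ and $\omega=1+\xi\epsilon$. Fix $\gamma$ so small that $g_s\le c_1e_s^{3/2}$ on $[a',b]$ and

$$
V+2\Gamma\sqrt{q+V}+\Gamma^2\le\xi\epsilon/2. \tag{10}
$$

**Step 1: Transport an unstable direction back to time zero.** Fix $X_0\in\mathcal B$ and write $H_s=\nabla^2L(X_s)$. By Lemma 11(b), $H_{b-1}$ has an eigenvector $w_b$ with eigenvalue at most $-8\xi\epsilon$. For $s=b-1,\dots,0$, define

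$$
w_s=(I-H_s)w_{s+1},\qquad \lambda_s=1-|w_s|/|w_{s+1}| .
$$

Normalize so that $|w_{a'}|=1$. We have $\lambda_{b-1}\le-8\xi\epsilon$, so Lemma 14 and (10) give $\lambda_s\le-7\xi\epsilon$ for $a'\le s<b$. Thus

$$
|w_s|\le\omega^{-2(s-a')}\qquad(a'\le s\le b). \tag{11}
$$

For $s<a'$, apply Lemma 14 from index $a'$ down to $s$, with $q=3e_s$. Lemma 12 bounds $\Gamma$ and (9) bounds $V$. This yields

$$
\lambda_s\le C\Big(e_{\lfloor s/2\rfloor}+\frac1{s+1}\Big).
$$

Also $-3e_s\le\lambda_s\le1/2$, because $-3e_sI\preceq H_s\preceq I/2$. Hence $\sum_{s<a'}|\log(1-\lambda_s)|\le CS$, and

$$
\exp(-CS)\le|w_s|\le\exp(CS)\qquad(0\le s\le a'). \tag{12}
$$

**Step 2: Two stalled runs separate slowly.** Let $X_0'\ne X_0$ be another point of $\mathcal B$, and put $D_s=X_s'-X_s$. By (5), $D_s\neq0$. By (6),

$$
|D_s|\le\exp(CS)|D_0|\qquad(0\le s\le a'). \tag{13}
$$

Let $u$ be the first index in $[a',b)$ with $|D_{u+1}|\ge\omega|D_u|$, and put $u=b$ if there is none. For $a'\le s\le u$, we have $|D_s|\le\omega^{s-a'}|D_{a'}|$. For $u\le s<b$, Lemma 14 and (10) give

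$$
|D_{s+1}|\ge(1+\xi\epsilon/2)|D_s|\ge\omega^{1/2}|D_s| .
$$

Since $|D_b|\le C$, both cases imply

$$
|D_s|^2\le\omega^{2(s-a')}|D_{a'}|^2+C\omega^{-(b-s)}\qquad(a'\le s\le b). \tag{14}
$$

**Step 3: The initial points lie in thin slabs.** Taylor's theorem gives $|D_{s+1}-(I-H_s)D_s|\le C|D_s|^2$. Pair this with $w_{s+1}$ and telescope:

$$
|\langle w_0,D_0\rangle|\le|w_b||D_b|+C\sum_{s<b}|w_{s+1}||D_s|^2 .
$$

Put $\rho=\exp(-\xi N/8)$, so that $\omega^{-(b-a')}\le\rho^2$. By (11) and (14), each summand with $s\ge a'$ is at most $|D_{a'}|^2+C\rho^2$. The first term is at most $C\rho^2$. Using (12), (13) and $b\le\exp(S)$, we obtain

$$
\frac{|\langle w_0,D_0\rangle|}{|w_0|}\le\exp(CS)\big(|D_0|^2+\rho^2\big).
$$

The vector $w_0$ depends only on $X_0$. So the part of $\mathcal B$ within distance $\rho$ of $X_0$ lies in a slab of width $\exp(CS)\rho^2$, and has measure at most $\exp(CS)\rho^{d+1}$.

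A maximal $\rho$-separated subset of $\mathcal B$ has at most $(3/\rho)^d$ points. Hence $\mathcal B$ has measure at most $\exp(CN/K-\xi N/8)$. Take $c_2=\xi/16$ and $K_0$ large. ∎

### A.5 Completing the Proof

Fix $K=\max\{K_0,4/c_2\}$. Let $\Lambda\ge\log(T+2)$ and $S_t=\Lambda+\sum_{s<t}e_s$.

Discard the sets $\mathcal B(a,b,2^{-j})$ with $0\le a<b\le T$, $j\ge0$ and $(b-a)2^{-j}\ge K\Lambda$. There are at most $T^3$ of them. By Lemma 15, their total measure is at most $T^3\exp(-4\Lambda)\le\exp(-\Lambda)$. For every remaining initial point,

$$
(b-a)e_a\le KS_a\qquad\text{for every stall }[a,b]\subset[0,T]. \tag{15}
$$

We show that (15) implies $e_T\le C\Lambda/T$. We may assume $e_T>1/T$. Split $[0,T)$ into the intervals

$$
I_j=\{t<T:2^{-j-1}<e_t\le2^{-j}\}.
$$

At most $1+\log_2T$ of them are nonempty. Call $j$ *critical* if $M$ has an eigenvalue in $(c_12^{-j-1},2^{-j}/c_1)$. At most $C$ indices are critical.

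**Non-critical levels.** Lemma 11(c) gives $g_t^2\ge c_1^2e_t^3$ on $I_j$, while (4) gives $\sum_{I_j}g_t^2\le4^{-j}$. Hence $\sum_{I_j}e_t\le4/c_1^2$.

**Critical levels.** Cut $I_j$ into consecutive pieces $[a,b]$. Each piece ends at the first $b$ with $\sum_{s=a}^bg_s>\gamma\sqrt{e_a}$, or at the end of $I_j$. By Lemma 12, there are at most $1+C/\gamma$ pieces. If $b-1>a$, then $[a,b-1]$ is a stall. So (15) gives, for every piece,

$$
S_{b+1}\le S_a+KS_a+2e_a\le(K+2)S_a .
$$

Combining the two cases, $S_T\le(K+2)^C(\Lambda+C\log T)\le C\Lambda$. Since $Te_T\le S_T$, the claim follows.

The rescaled initial point has density at most $B\eta^{-d/2}$. Choose $\Lambda=\log\big((T+2)B\eta^{-d/2}/\zeta\big)$, so that the discarded set has probability at most $\zeta$. In the original scale, the error is at most $2e_T/\eta$. This proves (2).

By (4) and the RIP, the error in the original scale is always at most $3$. Taking $\zeta=T^{-2}$ gives the bound on $\mathcal R_T$. ∎

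## B Proof of Theorem 8

### B.1 Preliminaries

We now write $h(\theta)=\mathcal A(\phi(\theta)-M)$, $J=Dh$ and $\Psi(\theta)=\theta-\eta J(\theta)^\top h(\theta)$. Put $h_t=h(\theta_t)$. By the RIP, $|h_t|$ is comparable to $\mathrm{err}_t(M)$, and the zero set $Z$ of $h$ equals $\phi^{-1}(M)$. This set is null, because $\phi$ is analytic and nonconstant.

We may assume that a fast initial point exists. Then the analytic function $\det D\Psi$ is nonzero at its limit, so $\Psi$ is a local diffeomorphism outside a null set. Hence preimages of null sets under $\Psi$ are null. After discarding a null set, we may therefore assume $h_t\ne0$ for all $t$.

For a fast initial point, put $J_*=J(\theta_\infty)$ and $p=\operatorname{rank}J_*$, and let $\Pi$ project onto the range of $J_*$. The Hessian at $\theta_\infty$ is $J_*^\top J_*$.

### B.2 Proof of Part (a)

**Lemma 16.** *For a fast initial point as above, $J_*\ne0$ and $\limsup|h_t|^{1/t}\le1-\eta\mu$.*

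*Proof.* For large $t$, the descent lemma gives $|\theta_{t+1}-\theta_t|^2\le\eta(|h_t|^2-|h_{t+1}|^2)$. By Cauchy–Schwarz, the path between times $t$ and $2t$ has length at most $\sqrt{\eta t}\,|h_t|$. Summing over dyadic intervals gives $|\theta_t-\theta_\infty|=o(t^{-1/2})$.

We have $h_{t+1}=(I-\eta\bar J_tJ(\theta_t)^\top)h_t$, where $\bar J_t$ is the average of $J$ along the step. Both Jacobians equal $J_*+o(t^{-1/2})$.

Put $a_t=|\Pi h_t|$ and $b_t=|\Pi^\perp h_t|$. Put $\nu=1-\eta\mu$, or $\nu=0$ if $J_*=0$. Since $\Pi^\perp J_*=0$, there is a nonnegative sequence $\omega_t=o(t^{-1/2})$ with

$$
a_{t+1}\le(\nu+\omega_t)a_t+\omega_tb_t,\qquad b_{t+1}\ge(1-\omega_t^2)b_t-\omega_ta_t .
$$

Suppose $a_t\le b_t$ at some sufficiently large time. Then $q_t=a_t/b_t$ satisfies

$$
q_{t+1}\le\frac{\nu q_t+2\omega_t}{1-2\omega_t}\le\frac{1+\nu}2q_t+4\omega_t\le1 .
$$

So this recursion holds from then on, and $q_t=o(t^{-1/2})$. It follows that $b_{t+1}\ge(1-o(1/t))b_t$, which contradicts $b_t=o(1/t)$.

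Hence $a_t>b_t$ for all large $t$. In particular, $J_*\ne0$ and $a_{t+1}\le(\nu+2\omega_t)a_t$. ∎

Let $\mathcal H^s$ denote Hausdorff measure. The next proof is a Lyapunov–Perron argument, as in the strong stable manifold theorem.

**Lemma 17.** *For almost every fast initial point, equality holds in Lemma 16, and $Z$ has positive $\mathcal H^{d-p}$-measure in every neighborhood of $\theta_\infty$.*

*Proof.* Fix a rational $\nu\in(0,1)$ and an integer $0\le q\le d$. Let $Y_{\nu,q}$ be the set of $z\in Z$ such that:

- $D\Psi(z)$ is positive definite, has exactly $q$ eigenvalues below $\nu$, and has none equal to $\nu$;
- $Z$ is $\mathcal H^{d-q}$-null in some neighborhood of $z$.

We claim that only a null set of initial points converge to a point of $Y_{\nu,q}$ at rate $o(\nu^t)$.

Fix $z_0\in Y_{\nu,q}$. Let $A=D\Psi(z_0)$, and let $P$ be its spectral projector for the eigenvalues below $\nu$. For small $\gamma>0$, let $Z_\gamma$ be the part of $Z$ in the open $\gamma$-ball around $z_0$. Let $\Omega$ be the set of initial points whose runs satisfy $|\theta_t-z|\le\gamma\nu^t$ for all $t\ge0$, for some $z\in Z_\gamma$.

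Take two such runs, with limits $z$ and $z'$. Put $u_t=\theta_t-z$, $u_t'=\theta_t'-z'$ and $w_t=u_t-u_t'$. We have $u_{t+1}=\int_0^1D\Psi(z+su_t)u_t\,ds$, and likewise for $u_t'$. Subtracting gives

$$
w_{t+1}=Aw_t+f_t,\qquad |f_t|\le C\gamma\big(|w_t|+\nu^t|z-z'|\big),
$$

where $C$ does not depend on small $\gamma$. Since $W=\sup_t\nu^{-t}|w_t|$ is finite,

$$
w_t=A^tPw_0+\sum_{s<t}A^{t-1-s}Pf_s-\sum_{s\ge t}A^{t-1-s}P^\perp f_s .
$$

The spectral gap at $\nu$ gives $W\le|Pw_0|+C\gamma(W+|z-z'|)$. For small $\gamma$, it follows that

$$
|\theta_0-\theta_0'|\le2|Pu_0-Pu_0'|+2|z-z'| .
$$

Thus $\Omega$ is a Lipschitz image of a subset of $Z_\gamma\times\mathbb R^q$. For small $\gamma$, the set $Z_\gamma$ is $\mathcal H^{d-q}$-null, so this product is $\mathcal H^d$-null, and so is $\Omega$.

Countably many of these balls cover $Y_{\nu,q}$. A run that converges to a point of $Y_{\nu,q}$ at rate $o(\nu^t)$ eventually enters one of the corresponding sets $\Omega$. Taking preimages under powers of $\Psi$ proves the claim.

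Discard these null sets for all $\nu$ and $q$, and consider a remaining fast initial point. Take any rational $\nu\in(\limsup|h_t|^{1/t},1)$ that is not an eigenvalue of $D\Psi(\theta_\infty)$. Let $q\le p$ be the number of eigenvalues below $\nu$. Each step has length $O(|h_t|)$, so $|\theta_t-\theta_\infty|=o(\nu^t)$. Hence $\theta_\infty\notin Y_{\nu,q}$, and $Z$ has positive $\mathcal H^{d-q}$-measure in every neighborhood of $\theta_\infty$.

Near $\theta_\infty$, the set $Z$ lies in the manifold $\{\Pi h=0\}$, which has dimension $d-p$. This forces $q=p$, and so $\nu>1-\eta\mu$. Both assertions follow. ∎

### B.3 Proof of Part (b)

Let $E$ be the range of $D\phi(\theta_\infty)$. Write matrices in blocks according to the range and kernel of $M$.

For $N\in E$, there is a curve $M+sN+O(s^2)$ of matrices of rank at most $k$. The Schur complement of its invertible $r\times r$ block is $sN_{22}+O(s^2)$, and has rank at most $k-r$. Dividing by $s$ and letting $s\to0$ gives $\operatorname{rank}N_{22}\le k-r$.

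For signs $s_i=\pm1$, let $N$ be the orthogonal projection of $W=\sum_is_iv_iv_i^\top$ onto $E$. With $\|\cdot\|_*$ the nuclear norm,

$$
\|N\|_F^2=\langle N,W\rangle\le\|N_{22}\|_*\le\sqrt{k-r}\,\|N\|_F .
$$

So $\|N\|_F^2\le k-r$. Averaging over independent uniform signs gives

$$
\sum_i(1-\tau_i^2)\le k-r, \tag{16}
$$

which is part (b). ∎

### B.4 Proof of Part (c)

Fix an initial point as in Lemma 17 and an index with $\tau=\tau_i>0$. Put $R=\tau\sqrt\mu/(40\beta)$. Let $U$ be the closed ball of radius $R$ around $\theta_\infty$, and let $U_0$ be the open ball of radius $R/2$.

Each matrix $D\phi(\theta)u$ is a limit of difference quotients, so it has rank at most $2k$. A difference of two such matrices splits into two orthogonal pieces of rank at most $2k$. By the RIP, $J$ is therefore $2\beta$-Lipschitz on $U$, and

$$
\|J(\theta)-J_*\|\le\tau\sqrt\mu/20\qquad(\theta\in U). \tag{17}
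$$

**Lemma 18.** *For every $\theta\in U_0$, we have $|\Pi^\perp h(\theta)|\le\frac{\tau}{10}|h(\theta)|$.*

*Proof.* Write $\theta=\theta_\infty+x+y$, where $y\in\ker J_*$, $x\perp\ker J_*$ and $|x|,|y|\le R/2$. The map

$$
\Phi(x,y)=x-J_*^+h(\theta_\infty+x+y)
$$

vanishes at the origin, and is $(\tau/20)$-Lipschitz by (17). So for each $y$, the map $\Phi(\cdot,y)$ has a unique fixed point $x(y)$. This is the unique solution of $\Pi h=0$ in the given range of $x$. It is analytic on $\{|y|<R/2\}$ by the implicit function theorem.

The set $Z\cap U_0$ lies in the graph of $x(\cdot)$. By Lemma 17, the analytic function $y\mapsto h(\theta_\infty+x(y)+y)$ vanishes on a set of positive measure in $\ker J_*$. It therefore vanishes identically. This also holds trivially when $p=d$.

For $\theta\in U_0$, put $u=x-x(y)$. Integrating (17) along a segment gives

$$
|h(\theta)-J_*u|\le\frac{\tau\sqrt\mu}{20}|u|\le\frac\tau{20}|J_*u| .
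$$

Since $\Pi^\perp J_*u=0$, the lemma follows. ∎

Put $w=\mathcal A(v_iv_i^\top)$. The perturbed residual is $\tilde h=h-\epsilon w$, and the perturbed loss is $\tilde L=\frac12|\tilde h|^2$. The RIP of order $2k+1$ gives $|w|\le1.05$ and $|\Pi^\perp w|\ge0.94\tau$. We record three facts about $U_0$.

**The error is large.** By Lemma 18,

$$
|\tilde h|\ge|\Pi^\perp\tilde h|\ge0.94\tau\epsilon-\frac\tau{10}\big(|\tilde h|+1.05\epsilon\big).
$$

Hence $|\tilde h|\ge0.75\tau\epsilon$. By the RIP, the error is at least $\tau\epsilon/2$ at every point of $U_0$.

**The gradient is large until the residual is of order $\epsilon$.** If $|\tilde h|\ge4\epsilon$, then Lemma 18 gives $|\Pi^\perp\tilde h|\le0.4|\tilde h|$, and so $|\Pi\tilde h|\ge0.9|\tilde h|$. With (17), this gives

$$
|\nabla\tilde L|\ge\tfrac12\sqrt\mu\,|\tilde h| . \tag{18}
$$

**Steps decrease the loss.** On $U$, we have $\eta\|J\|^2\le1.05^2\eta\|J_*\|^2<1.11$ and $\|\nabla^2\tilde L\|\le\|J\|^2+2\beta|\tilde h|$. A step has length at most $\eta\|J\||\tilde h|$. So there is a threshold $\bar e\in(0,\sqrt\mu R/64]$, independent of $\epsilon$, with the following property. If $\theta\in U_0$ and $|\tilde h(\theta)|\le\bar e$, then the step to the next iterate $\theta^+$ stays in $U$, and $\eta\|\nabla^2\tilde L\|\le3/2$ along it. The descent lemma then gives

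$$
|\theta^+-\theta|^2\le2\eta\big(|\tilde h(\theta)|^2-|\tilde h(\theta^+)|^2\big). \tag{19}
$$

We now follow the perturbed run.

**Initial iterations.** Choose $t_0$ such that the unperturbed run satisfies $|\theta_{t_0}-\theta_\infty|<R/8$ and $|h_{t_0}|<\bar e$. Finitely many iterates depend continuously on $\epsilon$. So for small $\epsilon$, the perturbed run satisfies the same two bounds, with $\tilde h$ in place of $h$. Since $h_t\ne0$, its error is also at least $\epsilon$ for all $t\le t_0$.

From time $t_0$ until the run leaves $U_0$, (19) holds and the residual is nonincreasing.

**Phase 1: $|\tilde h|\ge4\epsilon$.** Combining (18) and (19) gives

$$
|\theta^+-\theta|\le\frac8{\sqrt\mu}\big(|\tilde h(\theta)|-|\tilde h(\theta^+)|\big).
$$

The steps of this phase therefore have total length at most $8\bar e/\sqrt\mu\le R/8$.

**Phase 2: $|\tilde h|<4\epsilon$.** By (19) and Cauchy–Schwarz, $T$ steps of this phase have total length at most $4\epsilon\sqrt{2\eta T}$. This is at most $R/8$ whenever

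$$
T\le\frac{R^2}{2048\,\eta\epsilon^2}=\frac{\tau^2\mu}{2048\cdot1600\,\beta^2\eta\epsilon^2}.
$$

Throughout the range in (3), every iterate after time $t_0$ is thus within $3R/8$ of $\theta_\infty$. The run cannot leave $U_0$, where the error is at least $\tau\epsilon/2$. ∎

## C Proofs of the Corollaries

**Proof of Corollary 9.** On $\mathcal E$, the step lengths are summable, so the factors converge. The Hessian at the limit has norm at most $1.1(\|F_\infty\|^2+\|G_\infty\|^2)<1/\eta$. Hence the initial point is fast. By Theorem 8(a), almost surely on $\mathcal E$,

$$
1-\eta\mu\le(1-\eta\alpha^2/8)^{1/8}\le1-\eta\alpha^2/64 .
$$

So $\mu\ge\alpha^2/64$.

By (16), the fraction of indices with $\tau_i<1/2$ is at most $\frac43\cdot\frac{k-r}{n-r}\le\frac{4k}{3n}$. Averaging over $i$ gives a deterministic index with

$$
\mathbb P(\mathcal E,\ \tau_i\ge1/2)\ge\Big(1-\frac{4k}{3n}\Big)\mathbb P(\mathcal E).
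$$

Almost surely on this event, (3) applies with $\beta=1$, $\epsilon=\epsilon_T$ and $t=T$ for all large $T$. Fatou's lemma completes the proof. ∎

**Proof of Corollary 10.** (a) Take $\beta$ to be the least admissible positive integer. By Theorem 8(b), there are a deterministic index $i$ and a constant $c>0$ such that, with positive probability, the initial point is fast and

$$
\tau_i\ge c,\qquad 10^{-7}\tau_i^2\mu/(\beta^2\eta)\ge c^2 .
$$

The targets $M_T=M+cT^{-1/2}v_iv_i^\top$ lie in $\mathcal M_k$ for large $T$. Almost surely on this event, (3) gives $T\,\mathrm{err}_T(M_T)^2\ge c^4/4$ for all large $T$. Apply Fatou's lemma.

(b) Suppose $\mathcal R_T=O((T\log T)^{-2})$. Then $\sum_j4^j\,\mathbb E\,\mathrm{err}_{2^j}(M)^2<\infty$, so $2^j\mathrm{err}_{2^j}(M)\to0$ almost surely. Along a stable run, the loss is eventually nonincreasing. By the RIP, it follows that $t\,\mathrm{err}_t(M)\to0$ almost surely on the stable event. The initial point is therefore fast with positive probability, and (a) gives a contradiction. ∎

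## References

- S. Agmon and L. Nirenberg (1967). Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space. *Comm. Pure Appl. Math.* 20.
- L. D. Brown and M. G. Low (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* 24.
- V. Castin, K. Nadjahi, P. Ablin and G. Peyré (2026). Balanced LoRA: Removing parameter invariance to accelerate convergence. arXiv:2605.31484.
- Y. Chen, J. Zhang and L. Zhang (2026). Convergence rates of factorized gradient descent for overparameterized asymmetric matrix sensing with balancing regularization. arXiv:2610.19477.
- D. D'Acunto and K. Kurdyka (2006). Bounds for gradient trajectories and geodesic diameter of real algebraic sets. *Bull. London Math. Soc.* 38.
- D. Davis, D. Drusvyatskiy and L. Jiang (2024). Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. arXiv:2409.19791.
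- L. van den Dries (1998). *Tame Topology and O-minimal Structures.* Cambridge University Press.
- S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos and A. Singh (2017). Gradient descent can take exponential time to escape saddle points. *NeurIPS.*
- R. Ge, C. Jin and Y. Zheng (2017). No spurious local minima in nonconvex low rank problems: A unified geometric analysis. *ICML.*
- C. Jin, R. Ge, P. Netrapalli, S. M. Kakade and M. I. Jordan (2017). How to escape saddle points efficiently. *ICML.*
- C. Josz (2023). Global convergence of the gradient method for functions definable in o-minimal structures. *Math. Program.*
- C. Josz and W. Ouyang (2026). Computing Kurdyka–Łojasiewicz exponents via composition and symmetry. arXiv:2602.22553.
- D. Kunin et al. (2024). Get rich quick: Exact solutions reveal how unbalanced initializations promote rapid feature learning. *NeurIPS.*
- L. Le Cam (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *Univ. California Publ. Statist.* 1.
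- J. D. Lee, M. Simchowitz, M. I. Jordan and B. Recht (2016). Gradient descent only converges to minimizers. *COLT.*
- H. Leeb and B. M. Pötscher (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. *J. Econometrics* 142.
- E. Levin, J. Kileel and N. Boumal (2025). The effect of smooth parametrizations on nonconvex optimization landscapes. *Math. Program.*
- Q. Rebjock and N. Boumal (2023). Fast convergence to non-isolated minima: Four equivalent conditions for $C^2$ functions. arXiv:2303.00096.
- D. Stöger and M. Soltanolkotabi (2021). Small random initialization is akin to spectral learning. *NeurIPS.*
- S. Tarmoun, G. França, B. D. Haeffele and R. Vidal (2021). Understanding the dynamics of gradient flow in overparameterized linear models. *ICML.*
- R. Ward and T. G. Kolda (2023). Convergence of alternating gradient descent for matrix factorization. arXiv:2305.06927.
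- N. Xiong, L. Ding and S. S. Du (2023). How over-parameterization slows down gradient descent in matrix sensing: The curses of symmetry and initialization. arXiv:2310.01769.
- G. Zhang, S. Fattahi and R. Y. Zhang (2021). Preconditioned gradient descent for over-parameterized nonconvex matrix factorization. *NeurIPS.*
- S. Zhang and G. Peyré (2026). Global exponential convergence of two-layer linear network training. arXiv:2610.09356.
- J. Zhuo, J. Kwon, N. Ho and C. Caramanis (2021). On the computational and statistical complexity of over-parameterized matrix sensing. arXiv:2102.02756.
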